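# Subquadratic Pseudo-Gaussian Matrices and Computational Differential Privacy from the Planted Clique Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multiplication by a Gaussian matrix preserves differential privacy when the singular values of the input are large (Blocki *et al.*, FOCS 2012), but it takes quadratic time per vector. We ask whether a faster matrix can replace the Gaussian one, in this use and in every other efficient one. Assuming the planted clique conjecture for polynomial-size circuits, we show that it can. For every constant $\gamma>0$ we sample a real $n\times n$ matrix that can be applied to any vector in $O(n^{7/4+\gamma})$ arithmetic operations. After a negligible perturbation, it is computationally indistinguishable from a matrix of independent Gaussians. To our knowledge, fast pseudorandom matrices were previously known from standard assumptions only over finite fields and rings.

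The proof has two parts. We first use planted cliques to hide a sparse matrix in Gaussian noise. We then prove, unconditionally, that any fast matrix of large Frobenius norm and moderate operator norm that hides in Gaussian noise can be used to replace the noise itself. Under the same conjecture, we obtain a subquadratic Johnson-Lindenstrauss transform that is computationally differentially private with the parameters of the Gaussian one. We also obtain a natural-proofs barrier for linear circuits over the reals.

**Keywords.** Johnson-Lindenstrauss transform, Computational differential privacy, Planted clique, Linear circuits.

## 1 Introduction

Blocki *et al.* [3] showed that if a private matrix $A$ has large singular values and $G$ is a secret Gaussian matrix, then $GA$ can be published under differential privacy. They asked which other Johnson-Lindenstrauss transforms share this property. Upadhyay [22] sought a transform that is private in the same way, has few parameters, and multiplies a vector in subquadratic time. He proposed $\Phi=PW\,\mathsf{Diag}(\sigma)$, where $P$ consists of rows of a Gaussian circulant matrix, $W$ is the Walsh-Hadamard matrix, and $\sigma$ is a vector of random signs.

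This proposal is not private, contrary to [22, Theorem 8]. If $A=wI$, all rows of $\Phi A$ have the same length. If $A'=wI+e_je_j^{\mathsf T}$, the squared length of row $i$ increases by $(2w+1)\Phi_{ij}^2$. Choose $j$ so that column $j$ of $W$ is proportional to $(1,\dots,1,-1,\dots,-1)$. Then any three distinct rows of the circulant almost surely do not all give the same increase. So the two inputs are efficiently distinguishable for every $w$.

The attack uses one of the many properties in which a structured matrix differs from a Gaussian one. In this paper we remove all efficiently detectable differences at once. Write $X\approx Y$ if no polynomial-size circuit distinguishes $X$ from $Y$ with non-negligible advantage.

**Theorem 1.** Assume the planted clique conjecture (Conjecture 3). Let $\gamma>0$ be a constant and let $b=b(n)\ge1$ be a polynomially bounded integer. In polynomial time one can sample a real $n\times n$ matrix $\Phi$, together with a linear circuit of size $O(b\,n^{7/4+\gamma})$ that computes $x\mapsto\Phi x$, such that
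$$\Phi+2^{-b}G\;\approx\;G .$$
Here $G$ has independent $\mathcal N(0,1)$ entries and is independent of $\Phi$.

The term $2^{-b}G$ sets the precision at which the entries are seen. For $b=\lceil\ln^2n\rceil$ it is smaller than every inverse polynomial, and the factor $b$ is absorbed in $n^\gamma$. The distinguisher sees all $n^2$ entries, but not the circuit. Every efficient computation with a Gaussian matrix therefore behaves in the same way with $\Phi$, up to this precision.

The result has three limits. It is conditional, and the privacy it gives is computational. It does not reach the $O(n\log n)$ time that [22] aimed for. Finally, the saving is in the cost of one matrix-vector product. This is the relevant cost when vectors arrive one at a time or are held by different parties. We do not improve on fast matrix multiplication when $n$ vectors are given together.

OUR TECHNIQUES. Call a random matrix $S$ *quiet* if no efficient test is much more likely to accept $G+S$ than to accept some fixed rotation-invariant distribution. Suppose that a quiet $S$ has a circuit of size $s$, operator norm at most $\sqrt n$, and *energy* $\|S\|_F^2\ge\mathcal E\ge n$. A Gaussian matrix has energy about $n^2$. We show that slightly more than $n^2/\mathcal E$ copies of $S$ suffice to imitate it, at a cost of about $s+n$ each.

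It remains to find a quiet matrix whose energy exceeds its cost. Planted cliques are a natural source: a $k\times k$ block of ones has energy $k^2$ and costs $2k$ operations.

OVERVIEW OF THE CONSTRUCTION. We take $S$ to be a sum of $\sqrt n$ signed rank-one blocks, each of side nearly $\sqrt n$ and with entries of size about $n^{-1/8}$. It costs $O(n)$ and has energy nearly $n^{5/4}$. We rotate about $n^{3/4}$ independent copies by short products of plane rotations and add them. A polynomial of low degree then corrects the singular values. We nest this step to depth about $\ln\ln n$.

TECHNIQUES USED FOR HIDING THE SPARSE MATRIX. The conjecture gives only a constant bound on the advantage for one clique, and we need to hide $\sqrt n$ of them. We first show that one block changes the acceptance probability of any test by at most a constant *factor*. We then scale the block by $\rho$ and compare it with a uniformly rotated copy of itself. The two have the same moments up to order three, so hypercontractivity improves the factor to about $1+\rho^4$. This is small enough to compose $\rho^{-4}\approx\sqrt n$ times.

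TECHNIQUES USED FOR REMOVING THE NOISE. The spectral gap of Kac's walk turns the remaining constant factor into a negligible advantage. After that, one Gaussian matrix can hide any polynomial number of rotated copies of $S$, even if their sum is much larger than the Gaussian matrix itself. From the sum we extract a new pseudo-Gaussian matrix that depends only weakly on the old one. Iterating makes the dependence negligible, and we can then replace the original Gaussian matrix by zero.

Table 1 compares the result with earlier distributions.

| Distribution | Operations per vector | Indistinguishable from | Assumption |
|---|---|---|---|
| Dense Gaussian [3] | $O(n^2)$ | Gaussian | None |
| Circulant [22] | $O(n\log n)$ | – | – |
| Trapdoored, finite rings [4, 23] | Near-linear | Uniform over the ring | Learning parity with noise |
| Short Kac walk [23] | Near-linear | Uniform rotation | Conjectured directly |
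| This paper | $O(n^{7/4+\gamma})$ | Gaussian, up to negligible perturbation | Planted clique |

Table 1: Distributions of $n\times n$ matrices.

RELATED WORK. The closest work is on the *trapdoored matrices* of Vaikuntanathan and Zamir [23] and Braverman and Newman [4]. The idea of a fast matrix that is indistinguishable from a random one is theirs. Their constructions from learning parity with noise use modular arithmetic, so they do not preserve Euclidean geometry. For the reals, [23] proposes Kac's walk as a candidate. That walk was suggested as a Johnson-Lindenstrauss transform in [1] and proved to be one in [9]. Lu [13] simulates products with a Gaussian matrix lazily, at a cost per product that grows with the number of earlier products.

On the privacy side, a later version of [22] changes the construction and gives counterexamples for several structured transforms. Lev *et al.* [12] obtain statistical privacy by following a fast transform with a smaller dense Gaussian matrix.

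We borrow three ideas from average-case complexity. Amplifying hardness by embedding a small planted clique instance in a larger graph is due to Hirahara and Shimizu [7, 8]. The passage from graphs to Gaussian matrices follows [5, 14]. Nagda and Raghavendra [18] used noise operators to reduce arbitrary efficient tests for planted clique to tests of low degree.

## 2 Preliminaries, Notations, and Basic Definitions

NOTATIONS. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. A quantity is *negligible*, written $\mathsf{negl}$, if it is $n^{-\omega(1)}$. An event holds *with overwhelming probability* (w.o.p.) if it fails with negligible probability. We take $n$ to be a large power of two; other sizes follow by passing to a submatrix.

The letter $G$ denotes a standard Gaussian matrix, independent of everything else in the expression where it occurs. For an $n\times n$ matrix $S$ we put $\overline S=O'SO$, where $O,O'$ are fresh uniform elements of $SO(n)$. A random matrix is *bi-invariant* if multiplying it on either side by a fixed element of $SO(n)$ does not change its law. A matrix $A$ of full row rank has the *polar factor* $\mathsf{pol}(A)=(AA^{\mathsf T})^{-1/2}A$.

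LINEAR CIRCUITS. A linear circuit is a directed acyclic graph with a real coefficient on each wire. The inputs are sources, the outputs are sinks, and every non-input node computes the weighted sum of its predecessors. The *size* is the number of wires. Reversing the wires gives a circuit of the same size for the transpose.

TESTS. A *test* is a polynomial-size family of probabilistic Boolean circuits. It reads a real input after truncation to an exponentially large range and unbiased randomized rounding to polynomially many bits. We identify a test with its acceptance probability $D(x)\in[0,1]$, which is a $2^{\mathrm{poly}(n)}$-Lipschitz function of $x$.

A randomized map is *efficient* if it is $2^{\mathrm{poly}(n)}$-Lipschitz and polynomial-size circuits compute it to any polynomial number of bits. A test composed with an efficient map is again a test, up to an exponentially small error that we suppress.

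**Definition 1.** We write $X\preceq_K Y$ if every test $D$ satisfies $\mathbb E D(X)\le K\,\mathbb E D(Y)+\mathsf{negl}$. We write $X\approx Y$ if $X\preceq_1Y$. This relation is symmetric, since $1-D$ is also a test.

**Lemma 2.** Suppose that $X\preceq_KY$ with $K$ polynomially bounded.

1. If $\Psi$ is efficient, then $\Psi(X)\preceq_K\Psi(Y)$. A polynomial number of such steps can be chained, with their factors multiplied, provided that the product is polynomially bounded.
2. If $f$ is a difference of two tests, then $|\mathbb Ef(X)|\le K\,\mathbb E|f(Y)|+\mathsf{negl}$.

*Proof.* Part 1 is the hybrid argument. Choosing for each $n$ the step with the largest additive error defines a single test, so that error is negligible. For part 2, fix $c>0$. Estimate $f(x)$ by polynomially many runs, and accept with probability equal to the absolute value of the estimate. This test is within $n^{-c}$ of $|f|$. Apply Definition 1 to it and note that $c$ is arbitrary. □

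HARDNESS ASSUMPTION. Let $\mathcal G(N)$ be the uniformly random graph on $N$ vertices. Let $\mathcal G(N,k)$ be the same graph with a clique added on $k$ random vertices. We use the usual non-uniform form of the planted clique conjecture; see [2, 10, 11].

**Conjecture 3.** For every constant $0<\gamma<1/2$ and every polynomial-size circuit family, the acceptance probabilities on $\mathcal G(N)$ and $\mathcal G(N,\lfloor N^{1/2-\gamma}\rfloor)$ differ by at most $1/2$ for all large $N$.

PRIVACY MODEL USED IN THIS PAPER. As in [3], two matrices are *neighbours* if they differ in one row, by a vector of length at most one.

**Definition 2.** (Mironov *et al.* [17]) A mechanism $\mathcal M$ is *computationally $(\varepsilon,\delta)$-differentially private* on a class of inputs if, for all sequences of neighbours $A,A'$ in the class and all tests $D$,
$$\mathbb ED(\mathcal M(A))\le e^\varepsilon\,\mathbb ED(\mathcal M(A'))+\delta+\mathsf{negl}.$$

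PROBABILITY THEORY. For $d\le r$, the singular values of an $r\times d$ Gaussian matrix lie in $\sqrt r\pm(\sqrt d+t)$ with probability at least $1-2e^{-t^2/2}$ [6]. The total variation distance between $G$ and $G+\Delta$ is at most $\|\Delta\|_F$. We also use four published results.

A step of *Kac's walk* rotates a uniformly chosen coordinate plane by a uniform angle.

**Lemma 4.** (Maslen [15]) Averaging over one step of Kac's walk, applied on the left or on the right, has norm $1-\frac{n+2}{2n(n-1)}\le1-\frac1{2n}$ on the mean-zero functions in $L^2(SO(n))$.

Let $\mathsf N_\rho f(x)=\mathbb Ef(\rho x+\sqrt{1-\rho^2}\,G)$. This operator multiplies the Hermite component of degree $j$ by $\rho^j$.

**Lemma 5.** (Nelson [19]) Under the Gaussian measure, $\|\mathsf N_\theta f\|_2\le\|f\|_{1+\theta^2}$ for $0\le\theta\le1$.

**Lemma 6.** (See [16, Chapter 5]) Let $\phi\ge0$ be $\lambda$-Lipschitz on $SO(n)^J$, with respect to the $\ell_2$-sum of the Frobenius distances. For absolute constants $C,c>0$,
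$$\Pr\big[\,|\phi-(\mathbb E\phi^2)^{1/2}|\ge x\,\big]\le C\exp(-cnx^2/\lambda^2).$$

**Lemma 7.** (Tropp [21]) Let $X_j$ be independent mean-zero $n\times n$ matrices with $\|X_j\|\le\lambda$. Suppose that $\sum_j\mathbb EX_jX_j^{\mathsf T}$ and $\sum_j\mathbb EX_j^{\mathsf T}X_j$ have norm at most $v$. Then
$$\Pr\Big[\big\|\textstyle\sum_jX_j\big\|\ge x\Big]\le2n\exp\Big(-\dfrac{x^2/2}{v+\lambda x/3}\Big).$$

## 3 Planted Cliques and Pseudo-Gaussian Matrices

In this section we prove Theorem 1. The construction starts from a random matrix with the following property.

**Definition 3.** A random $n\times n$ matrix $S$ is *quiet* if $G+S\preceq_KY$ for some bi-invariant random matrix $Y$ and some polynomially bounded $K$.

This is a weak requirement. It allows $G+S$ to be easily distinguishable from $G$, and it allows a constant advantage against $Y$.

DESCRIPTION OF THE SPARSE MATRIX. Fix a constant $0<\gamma<1/20$ and set
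$$N=\lceil n^{1-\gamma}\rceil,\quad k=\lfloor N^{1/2-\gamma}\rfloor,\quad \ell=\lfloor\sqrt n\rfloor,\quad \mu=\frac1{\ln n},\quad \rho=\frac{n^{-1/8}}{\ln^2n}.$$
Then $n^{1/2-2\gamma}\le k\le n^{1/2-\gamma}$. Choose a uniformly random vector in $\{0,\pm1\}^{2n}$ with exactly $k$ nonzero entries, and let $u,v\in\mathbb R^n$ be its two halves. We call $B=\mu\,uv^{\mathsf T}$ a *random block*. With independent random blocks $B_1,\dots,B_\ell$, put
$$S=\rho\,(B_1+\dots+B_\ell). \tag{1}$$

DESCRIPTION OF THE PROJECTION MATRIX. Let $q$ be the least power of two that is at least $\ln^3n$, and let $m=n/q$. For an $n\times n$ matrix $M$, let $M^{(1)}$ be its upper left $(m/q)\times m$ submatrix and $M^{(2)}$ its upper $m\times n$ submatrix. We call these the two *corners* of $M$.

We approximate polar factors by the truncated binomial series
$$\mathsf P(A)=\sum_{j=0}^{t-1}\binom{2j}{j}4^{-j}\,(I-A_0A_0^{\mathsf T})^jA_0,\qquad A_0=\frac{A}{\|A\|},\quad t=\lceil\ln^2n\rceil,$$
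with $\mathsf P(0)=0$. The coefficients lie in $[0,1]$, and the full series sums to $\mathsf{pol}(A)$ when $A$ has full row rank. Considering one singular value at a time gives $\|\mathsf P(A)\|\le1$ for every $A$, and
$$\|\mathsf P(A)-\mathsf{pol}(A)\|\le16\,(15/16)^t\qquad\text{if } 0<\sigma_{\max}(A)\le4\,\sigma_{\min}(A). \tag{2}$$

> **Construction of $\Phi$.** The input is a sampler for a matrix $S$ of energy at least $\mathcal E$, and a precision $b$. Set $J=\lceil n^{2+\gamma}/\mathcal E\rceil$, $L=\lceil n\ln^2n\rceil$ and $H=\lceil\ln\ln n\rceil$. All samples below are independent.
>
> A *mixed sum* is $T=\sum_{j=1}^JR_j'S_jR_j$, where each $S_j$ is a copy of $S$, and each $R_j$ and $R'_j$ is a product of $L$ steps of Kac's walk.
>
> $\mathsf{Build}(0)$ returns the zero matrix. For $h\ge1$, $\mathsf{Build}(h)$ does the following.
>
> 1. For $i\le2q^2$, run $\mathsf{Build}(h-1)$ to get $Z_i$, sample a mixed sum $T_i$, and put $M_i=Z_i+T_i$.
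> 2. For $i\le q^2$, let $\Lambda_i$ be the $m\times m$ diagonal matrix of the singular values of an $m\times n$ Gaussian matrix, capped at $3\sqrt n$.
> 3. Return the $n\times n$ matrix obtained by stacking the $q^2$ matrices $\mathsf P(M_{2i-1}^{(1)})\,\Lambda_i\,\mathsf P(M_{2i}^{(2)})$.
>
> Output $\Phi=\sum_{i=1}^{2b}2^{-i/2}\,\Phi_i$, where each $\Phi_i$ comes from a run of $\mathsf{Build}(H)$.

Figure 1: A Family of Pseudo-Gaussian Matrices

**Theorem 8.** *Hiding Guarantee.* The matrix $S$ in (1) has a circuit of size at most $n$. With overwhelming probability, $\|S\|\le\sqrt n$ and $\|S\|_F^2\ge n^{5/4-5\gamma}$. If Conjecture 3 holds, then $S$ is quiet.

**Theorem 9.** *Pseudorandomness Guarantee.* Let $S$ be any quiet matrix that can be sampled in polynomial time together with a circuit of size at most $s$. Suppose that w.o.p. $\|S\|\le\sqrt n$ and $\|S\|_F^2\ge\mathcal E$, where $n\le\mathcal E\le n^2$. Let $b$ be polynomially bounded. Then Figure 1 runs in polynomial time and gives a circuit for $\Phi$ of size
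$$O\big(b\,(s+n)\,n^{2+2\gamma}/\mathcal E\big).$$
Moreover, $\Phi+2^{-b}G\approx G$.

Together, these give size $O(b\,n^{7/4+7\gamma})$, which proves Theorem 1 after renaming $\gamma$.

Theorem 9 uses no conjecture, and it has a converse. If $\Phi+\frac12G\approx G$, then $G+\Phi/4$ is indistinguishable from a multiple of $G$, so $\Phi/4$ is quiet. Norms can be tested, so w.o.p. $\Phi/4$ has norm at most $\sqrt n$ and energy $\Omega(n^2)$. Up to arbitrarily small losses in the exponent, constructing fast pseudo-Gaussian matrices is therefore equivalent to constructing fast quiet ones.

*Proof of Theorem 8.* Each block has a circuit with $k$ wires, and $\ell k\le n^{1-\gamma}$.

Write $S=\rho\mu\,UV^{\mathsf T}$, where the columns of $U$ and $V$ are the vectors $u_j$ and $v_j$. Each column has at most $k$ nonzero entries. The number of nonzero entries in a row is binomial with mean at most one, so w.o.p. it is at most $\ln^2n$ in every row. Hence $\|U\|,\|V\|\le\sqrt k\ln n$, and $\|S\|\le\sqrt n$.

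The blocks other than $B_j$ use only $o(n)$ indices. By the hypergeometric tail bound, w.o.p. each $B_j$ has at least $k/3$ rows and $k/3$ columns that no other block uses. Thus
$$\|S\|_F^2\ge\rho^2\mu^2\ell k^2/9\ge n^{5/4-5\gamma}.$$

We prove quietness in three steps. The first is a multiplicative form of the conjecture. Its proof, by the embedding method of [7, 8], is in Appendix A.1.

**Lemma 10.** If Conjecture 3 holds, then $\mathcal G(2n,k)\preceq_{40}\mathcal G(2n)$ and $\mathcal G(2n)\preceq_{40}\mathcal G(2n,k)$.

The second step passes to Gaussian entries.

**Lemma 11.** If Conjecture 3 holds, then a random block $B$ satisfies $G+B\preceq_{40}G$ and $G\preceq_{40}G+B$.

*Proof.* Given a graph on $2n$ vertices, take the $n\times n$ matrix of edges between its two halves. Let $\varphi_a$ be the density of $\mathcal N(a,1)$. Replace each $1$ by a sample from $\varphi_\mu$. Replace each $0$ by a sample from the density proportional to $(2\varphi_0-\varphi_\mu)_+$, which can be drawn by rejection from $\varphi_0$.

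The inequality $\varphi_\mu(x)>2\varphi_0(x)$ forces $x>(\ln2)/\mu$. Therefore $\int(\varphi_\mu-2\varphi_0)_+=e^{-\Omega(\ln^2n)}$, and a uniform bit is mapped to within negligible total variation distance of $\mathcal N(0,1)$.

Now multiply the rows and columns by independent random signs. Up to negligible distance, $\mathcal G(2n)$ is mapped to $G$, and $\mathcal G(2n,k)$ is mapped to $G+B$. Apply Lemma 10. □

The third step reduces the factor from $40$ to nearly one.

**Lemma 12.** If Conjecture 3 holds, then $G+\rho B\preceq_{1+1/\sqrt n}G+\rho\overline B$.

*Proof.* For a function $g$ on $n\times n$ matrices, let $\mathcal Pg(x)$ be the average of $g(\Pi'x\Pi)$ over all signed permutation matrices $\Pi,\Pi'$. Let $\mathcal Og(x)$ be the corresponding average over all orthogonal matrices. Both operators are orthogonal projections in the Gaussian space $L^2$, and the range of $\mathcal O$ lies in that of $\mathcal P$. So $\mathcal P-\mathcal O$ is also an orthogonal projection.

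This projection annihilates every polynomial of degree at most three. Indeed, a monomial survives the averaging over signs only if it has even degree in every row and every column. In degree at most three, this leaves only $1$ and the squares $x_{ij}^2$. Averaging over permutations sends $x_{ij}^2$ to $\|x\|_F^2/n^2$, which $\mathcal O$ fixes.

Let $D$ be a test, and put
$$p=\mathbb ED(G),\qquad f=(\mathcal P-\mathcal O)\,\mathsf N_\rho D.$$
The law of $B$ is invariant under signed permutations. Since $B$ has rank at most one, rotating it by $O(n)$ or by $SO(n)$ gives the same law. Hence
$$\mathbb Ef(G+B)=\mathbb ED(G+\rho B)-\mathbb ED(G+\rho\overline B). \tag{3}$$
The function $f$ is a difference of two tests. By Lemmas 2 and 11, the absolute value of (3) is at most $40\|f\|_2+\mathsf{negl}$.

Put $\theta=1/\ln n$, and write $\mathsf N_\rho=\mathsf N_{\rho/\theta}\mathsf N_\theta$. Only Hermite components of degree at least four contribute to $f$. Lemma 5 and $0\le D\le1$ give
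$$\|f\|_2\le(\rho/\theta)^4\,\|\mathsf N_\theta D\|_2\le(\rho/\theta)^4\,p^{1/(1+\theta^2)}\le(\rho/\theta)^4\,p^{1-\theta^2}.$$
If $p\ge e^{-1/\theta^2}$, then $p^{1-\theta^2}\le ep$. Otherwise $p^{1-\theta^2}\le e^{1-\ln^2n}$, which is negligible.

Finally, apply the second half of Lemma 11 to the test $\mathcal O\mathsf N_\rho D$. This gives $p\le40\,\mathbb ED(G+\rho\overline B)+\mathsf{negl}$. So (3) is at most
$$1600\,e\,(\rho/\theta)^4\;\mathbb ED(G+\rho\overline B)+\mathsf{negl}.$$
Since $(\rho/\theta)^4=1/(\sqrt n\,\ln^4n)$, the lemma follows. □

Now replace the blocks in (1) by their rotated copies, one at a time. The other summands are independent and efficiently samplable, so Lemma 12 applies at each step. As $(1+1/\sqrt n)^\ell\le e$, we obtain
$$G+S\;\preceq_e\;G+\rho\,(\overline B_1+\dots+\overline B_\ell).$$
The right side is bi-invariant, so $S$ is quiet. □

*Proof of Theorem 9.* We first show that short Kac walks turn quietness into indistinguishability.

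**Lemma 13.** Let $S$ be quiet, and let $R,R'$ be independent products of $L$ steps of Kac's walk. Then $G+R'SR\approx G+\overline S$.

*Proof.* For a test $D$, put $f(x)=\mathbb ED(R'xR)-\mathbb ED(\overline x)$. Fix a matrix $y$, and consider the function $(O',O)\mapsto D(O'yO)$ on $SO(n)^2$. Subtract its mean and apply $L$ steps of the walk in each variable. The result is the function $(O',O)\mapsto f(O'yO)$. Lemma 4 therefore gives
$$\big(\mathbb Ef(\overline y)^2\big)^{1/2}\le\Big(1-\frac1{2n}\Big)^L\le e^{-(\ln^2n)/2}.$$

This holds for every $y$. Hence $\mathbb E|f(Y)|$ is negligible for the bi-invariant $Y$ of Definition 3. By Lemma 2, $\mathbb Ef(G+S)$ is negligible too. Since $G$ is bi-invariant,
$$\mathbb Ef(G+S)=\mathbb ED(G+R'SR)-\mathbb ED(G+\overline S).\qquad\square$$

Let $T$ be a mixed sum, and put $T^*=\sum_{j\le J}\overline S_j$. Applying Lemma 13 to one summand at a time gives
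$$G+T\approx G+T^*. \tag{4}$$

The next lemma is a routine concentration bound, proved in Appendix A.2.

**Lemma 14.** Let $\tau^2=n^{-2}\sum_j\|S_j\|_F^2$. With overwhelming probability, $\tau\ge n^{\gamma/2}$ and each corner of $T^*$ has all its singular values in $(1\pm0.1)\,\tau\sqrt p$, where $p\in\{m,n\}$ is its number of columns.

Put $\beta=n^{1/2+\gamma/3}$. Then $q\sqrt n=o(\beta)$ and $\beta=o(n^{\gamma/2}\sqrt m)$. By Lemma 14, w.o.p. both corners of $G+T^*$ satisfy $\sigma_{\min}\ge4\beta$ and $\sigma_{\max}\le2\sigma_{\min}$.

A test can compute singular values. By (4), w.o.p. both corners of $G+T$ therefore satisfy $\sigma_{\min}\ge3\beta$ and $\sigma_{\max}\le3\sigma_{\min}$. Replacing $G$ by any matrix of norm at most $3q\sqrt n$ moves these values by at most $\beta/2$. So w.o.p. $T$ has the following property:
$$\text{if }\|Z\|\le3q\sqrt n,\text{ then both corners of }Z+T\text{ have }\sigma_{\min}\ge\beta\text{ and }\sigma_{\max}\le4\sigma_{\min}. \tag{5}$$

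AN IDEALIZED STEP. Let $\mathsf C(A)$ be obtained from $A$ by replacing each singular value $\sigma$ by $\min(1,\sigma/\beta)$. This is the Frobenius projection of $A/\beta$ onto the unit ball of the operator norm. It is therefore $(1/\beta)$-Lipschitz in the Frobenius norm. It equals $\mathsf{pol}(A)$ when $\sigma_{\min}(A)\ge\beta$.

Let $F(Z_1,\dots,Z_{2q^2})$ be the result of steps 1–3 of Figure 1, with the given matrices $Z_i$ and with $\mathsf C$ in place of $\mathsf P$. This is an efficient randomized map.

**Lemma 15.** If $G_1,\dots,G_{2q^2}$ are independent Gaussian matrices, then $F(G_1,\dots,G_{2q^2})\approx G$. Moreover, for every fixed choice of the $T_i$ and $\Lambda_i$,
$$\|F(Z_1,\dots,Z_{2q^2})-F(Z_1',\dots,Z'_{2q^2})\|_F\le n^{-\gamma/4}\max_i\|Z_i-Z_i'\|_F. \tag{6}$$

*Proof.* By (4), we may replace each $G_i+T_i$ by $G_i+T_i^*$. Then, with negligible change in total variation, we may replace $\mathsf C$ by $\mathsf{pol}$ and remove the caps from the $\Lambda_i$.

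The matrices $G_i+T_i^*$ are independent and bi-invariant. The law of each corner is therefore invariant under rotations on the right, so its polar factor is uniform among matrices with orthonormal rows. Each stacked matrix thus has the form $Q_1\Lambda Q_2$ with independent factors, where $Q_1$ is uniform of size $(m/q)\times m$ and $Q_2$ is uniform of size $m\times n$.

By the singular value decomposition, an $m\times n$ Gaussian matrix has the law of $O\Lambda Q_2$, with $O$ uniform in $O(m)$. The first $m/q$ rows of $O$ have the law of $Q_1$. So $Q_1\Lambda Q_2$ is exactly Gaussian, and the stack of $q^2$ independent copies has the law of $G$.

For (6), use $\|\mathsf C(\cdot)\|\le1$ and $\|\Lambda_i\|\le3\sqrt n$. The left side is at most
$$\frac{3\sqrt n}{\beta}\sum_i\|Z_i-Z_i'\|_F\le6q^2n^{-\gamma/3}\max_i\|Z_i-Z_i'\|_F.\qquad\square$$

REMOVING THE GAUSSIAN MATRICES. A run of $\mathsf{Build}(H)$ is a tree of depth $H$ and arity $2q^2$, so it has $n^{o(1)}$ nodes. Let $\Phi_1$ be its output. Let $\Psi$ be the output of the same tree, with the same mixed sums and diagonal matrices, but with independent Gaussian matrices at the leaves and $F$ at the internal nodes.

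Working from the leaves upwards, Lemma 15 lets us replace the value at one node at a time by a fresh Gaussian matrix. Hence $\Psi\approx G$.

We now compare the two trees. With overwhelming probability, every mixed sum satisfies (5) and every Gaussian leaf has Frobenius norm at most $2n$. Every output of $\mathsf{Build}$ has norm at most $3q\sqrt n$, because it stacks $q^2$ matrices of norm at most $3\sqrt n$. By (2) and (5), the value at each internal node of the real tree is then within negligible distance of $F$ applied to its children.

Let $e_h$ be the largest Frobenius distance between corresponding nodes at height $h$. By (6),
$$e_0\le2n,\qquad e_h\le n^{-\gamma/4}e_{h-1}+\mathsf{negl}.$$
Since $H\to\infty$, the distance $e_H$ is negligible. So $\Phi_1+G$ and $\Psi+G$ are within negligible total variation distance, and
$$\Phi_1+G\approx\sqrt2\,G.$$

After scaling, this says $2^{-i/2}\Phi_i+2^{-i/2}G\approx2^{-(i-1)/2}G$. Applying it for $i=2b,2b-1,\dots,1$ gives $\Phi+2^{-b}G\approx G$.

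SIZE OF THE CIRCUIT. A plane rotation takes four wires, so a mixed sum has a circuit of size $s_T=O(J(s+L))$. By Horner's rule, $\mathsf P(A)$ needs $O(t)$ copies of the circuits for $A$ and $A^{\mathsf T}$, and $O(tn)$ further wires. The size $s_h$ of the circuit from $\mathsf{Build}(h)$ therefore satisfies $s_0=0$ and
$$s_h\le Cq^2t\,(s_{h-1}+s_T)$$
for an absolute constant $C$. Thus
$$s_H\le(\ln n)^{O(H)}s_T=n^{o(1)}s_T=O\big((s+n)\,n^{2+2\gamma}/\mathcal E\big).$$
The final sum multiplies this by $O(b)$. The sampler can form each intermediate matrix explicitly to compute the norms in $\mathsf P$, so it runs in polynomial time. □

## 4 Implications of our Projection Matrices

We give two applications. The first concerns the problem studied in [3, 22], and the second concerns lower bounds.

**Directional Covariance Queries on a Matrix.** A covariance query asks for $\|Ax\|^2$. Let $G$ be an $r\times n$ Gaussian matrix, and let $0<\varepsilon\le1$ and $0<\delta\le 1/2$. Blocki *et al.* [3] proved that $A\mapsto GA$ is $(\varepsilon,\delta)$-differentially private on $n\times d$ matrices whose $d$ singular values are all at least
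$$w=C\varepsilon^{-1}\sqrt{r\ln(2/\delta)}\,\ln(2r/\delta),$$
where $C$ is an absolute constant. We obtain the same threshold. In the next theorem, $r$ is the security parameter.

**Theorem 16.** Assume Conjecture 3 and fix $\gamma>0$. Let $d\le r\le n$, and let $n$ and $b\ge1$ be polynomially bounded in $r$. One can sample in polynomial time an $r\times n$ matrix $\Phi$ with a circuit of size $O(b\,n\,r^{3/4+\gamma})$ that has the following properties. Let
$$\mathcal M(A)=\Phi A+2^{-b}Z,$$
where $Z$ is an $r\times d$ Gaussian matrix and $\Phi$ is kept secret. On inputs with $\|A\|\le2^b$:

1. $\mathcal M(A)\approx GA+2^{-b}Z$.
2. $\mathcal M$ is computationally $(\varepsilon,\delta)$-differentially private on the inputs whose singular values are all at least $w$.
3. For each $A$, with overwhelming probability, every $x\in\mathbb R^d$ satisfies
$$\Big|\frac{\|\mathcal M(A)x\|}{\sqrt r}-\|Ax\|\Big|\le\frac{\sqrt d+2\ln r}{\sqrt r}\,\|Ax\|+3\cdot2^{-b}\|x\|.$$

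*Proof.* Put $b'=2b+\lceil\ln^2r\rceil$. Place side by side $\lceil n/r\rceil$ independent $r\times r$ matrices from Theorem 1, with parameters $\gamma/2$ and $b'$, and keep $n$ columns. The size is as claimed, and $\Phi+2^{-b'}G\approx G$. Hence
$$\Phi A+2^{-b'}GA+2^{-b}Z\approx GA+2^{-b}Z.$$
With overwhelming probability, $2^b\|2^{-b'}GA\|_F$ is negligible. Deleting the middle term on the left therefore changes its law by a negligible total variation distance. This proves part 1.

Part 2 follows, because $GA+2^{-b}Z$ is a post-processing of $GA$.

For part 3, let $U$ have $d$ orthonormal columns whose span contains the range of $A$. The singular values of $GU$ lie in $\sqrt r\pm(\sqrt d+\ln r)$ w.o.p., and a test can check this. So those of $\Phi U$ lie in $\sqrt r\pm(\sqrt d+2\ln r)$ w.o.p. Also $\|Z\|\le3\sqrt r$ w.o.p. □

The mechanism treats each column separately. Parties who hold different attributes of the same individuals can share the secret circuit and publish their columns without further interaction. For polylogarithmic $b$, each column takes $n\,r^{3/4+\gamma+o(1)}$ operations, in place of $nr$.

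**Lower Bounds for Linear Circuits.** Following Razborov and Rudich [20], call a lower-bound argument *natural* if it rests on an efficiently checkable property that a noticeable fraction of matrices have. Under the conjecture, no natural argument that tolerates tiny perturbations can prove a nearly quadratic lower bound over the reals.

**Theorem 17.** Assume Conjecture 3 and fix $\gamma>0$. Suppose that a test rejects w.o.p. every matrix within operator-norm distance $2^{-n^{\gamma/2}}$ of a matrix with a linear circuit of size $n^{7/4+\gamma}$. Then it also rejects a Gaussian matrix w.o.p.

*Proof.* Apply Theorem 1 with $\gamma/3$ and $b=\lceil2n^{\gamma/2}\rceil$. For large $n$, the circuit has size at most $n^{7/4+\gamma}$, and w.o.p. $\|2^{-b}G\|\le2^{-n^{\gamma/2}}$. The test therefore rejects $\Phi+2^{-b}G$ w.o.p., and this matrix is indistinguishable from $G$. □

## 5 Conclusion and Future Works

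Under the planted clique conjecture, a matrix with a circuit of size $n^{7/4+\gamma}$ can stand in for a Gaussian matrix before any efficient observer, up to a negligible perturbation. In particular, it inherits the Gaussian privacy guarantee in its computational form.

The main open problem is to reach near-linear size from a standard assumption. By Theorem 9, it suffices to find a quiet matrix of cost $n^{1+o(1)}$, norm at most $\sqrt n$, and energy $n^{2-o(1)}$. The ratio of energy to cost for a single planted block is at most about $\sqrt n$, so blocks evaluated separately cannot take the exponent below $3/2$. Products of several circulant matrices and random sign matrices are natural candidates for going further.

Our proof gives security against polynomial-size circuits. Planted cliques can be detected in quasi-polynomial time, so a proof of subexponential security would need another assumption. It would also be interesting to construct fast pseudorandom matrices with entries $\pm1$. Taking the signs of the entries of $\Phi$ does not preserve the circuit.

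## A Deferred Proofs

### A.1 Proof of Lemma 10

Let a test $D$ accept $\mathcal G(2n)$ with probability $p_0$ and $\mathcal G(2n,k)$ with probability $p_1$. If the lemma fails, then for some such $D$, some $i\in\{0,1\}$ and some constant $c$,
$$p_i\ge40\,p_{1-i}+n^{-c}\qquad\text{for infinitely many }n.$$
We build a distinguisher for graphs on $N$ vertices.

Given such a graph $X$, choose a uniformly random injection $\iota:[N]\to[2n]$. Copy $X$ along $\iota$, and fill all other pairs with independent fair bits. Call the result $\Gamma$, and put $h(X)=\mathbb E[D(\Gamma)\mid X]$. This procedure maps $\mathcal G(N)$ to $\mathcal G(2n)$, which we call case $0$. It maps $\mathcal G(N,k)$ to $\mathcal G(2n,k)$, which we call case $1$. So $\mathbb Eh(X)=p_j$ in case $j$.

In case $1-i$, Markov's inequality gives
$$\Pr[h(X)\ge p_i/4]\le1/10. \tag{7}$$

We claim that in case $i$,
$$\Pr[h(X)<p_i/2]=o(1). \tag{8}$$
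The function $h$ is invariant under relabelling. We may therefore assume that the clique occupies the first $k'$ vertices of $X$, where $k'=k$ if $i=1$ and $k'=0$ if $i=0$. Let $\kappa$ be the restriction of $\iota$ to these vertices.

Let $P$ be the joint law of $(X,\iota,\Gamma)$, and let $Q$ have density $D(\Gamma)/p_i$ with respect to $P$. Then
$$\mathrm{KL}(Q\|P)\le\ln(1/p_i)\le c\ln n.$$
Under $P$ and given $\kappa$, the pairs of $\Gamma$ outside the clique are independent fair bits. The rest of $\iota$ is uniform and independent of $\Gamma$. This last statement also holds under $Q$, because the density depends only on $\Gamma$.

A pair outside the clique has an endpoint outside the clique. So it lies in the image of $\iota$ with probability at most $(N-k')/(2n-k')\le N/(2n)$.

We use Shearer's inequality in the following form. Relative to the uniform measure on bits, restricting to an independent random set that contains each coordinate with probability at most $a$ multiplies the relative entropy by at most $a$ in expectation. This follows from the chain rule, since conditioning on fewer earlier bits can only increase conditional entropy. Convexity, Shearer's inequality and the chain rule now give
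$$\mathrm{KL}(Q_X\|P_X)\le\mathbb E_Q\,\mathrm{KL}(Q_{X|\iota}\|P_X)\le\frac N{2n}\,\mathbb E_Q\,\mathrm{KL}(Q_{\Gamma|\kappa}\|P_{\Gamma|\kappa})\le\frac N{2n}\,c\ln n=o(1).$$
The density of $Q_X$ with respect to $P_X$ is $h/p_i$. Pinsker's inequality gives $\mathbb E|h(X)/p_i-1|=o(1)$, which proves (8).

With $n^{2c+1}$ independent embeddings, we can estimate $h(X)$ to within less than $p_i/8$ w.o.p. Compare the estimate with $3p_i/8$. By (7) and (8), this distinguishes $\mathcal G(N)$ from $\mathcal G(N,k)$ with advantage $0.9-o(1)$ for infinitely many $N$. The circuit has size polynomial in $N$, and its coins can be fixed. This contradicts Conjecture 3. □

### A.2 Proof of Lemma 14

Condition on $S_1,\dots,S_J$, and assume that each satisfies $\|S_j\|\le\sqrt n$ and $\|S_j\|_F^2\ge\mathcal E$. This holds w.o.p. Then $\tau^2n^2\ge J\mathcal E\ge n^{2+\gamma}$.

*Operator norm.* The matrices $\overline S_j$ are independent with mean zero, and
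$$\sum_j\mathbb E\,\overline S_j\overline S_j^{\mathsf T}=\sum_j\mathbb E\,\overline S_j^{\mathsf T}\overline S_j=\tau^2n\,I.$$
Since $\tau\ge\ln n$, Lemma 7 gives $\|T^*\|\le\tau\sqrt n\ln n$, except with probability $2n\exp(-\frac38\ln^2n)$.

*Frobenius norm.* We have $\mathbb E\|T^*\|_F^2=\tau^2n^2$. As a function of the $2J$ rotations, $\|T^*\|_F$ is $\sqrt{2Jn}$-Lipschitz. By Lemma 6, $\|T^*\|_F\in(1\pm0.01)\,\tau n$, except with probability $\exp(-\Omega(\tau^2n^2/J))\le e^{-\Omega(n)}$.

*Corners.* The matrix $T^*$ is bi-invariant. It therefore suffices to treat $O'MO$, for a fixed $M$ that satisfies the two bounds above. Consider the corner with $p$ columns and $p/q$ rows.

For a unit vector $x$ supported on the first $p/q$ coordinates, let $\phi_x(O',O)$ be the length of the first $p$ coordinates of $x^{\mathsf T}O'MO$. Then $\mathbb E\phi_x^2=p\|M\|_F^2/n^2$, and $\phi_x$ is $\sqrt2\,\|M\|$-Lipschitz. By Lemma 6,
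$$\Pr\big[\phi_x\notin(1\pm0.02)\,\tau\sqrt p\,\big]\le\exp\big(-\Omega(p/\ln^2n)\big).$$

The unit sphere of $\mathbb R^{p/q}$ has a $0.01$-net with at most $201^{p/q}$ points. Since $q\ge\ln^3n$ and $p\ge n/q$, the union bound over this net is negligible. Passing from the net to the sphere places all singular values of the corner in $(1\pm0.1)\,\tau\sqrt p$. □
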